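# Sublinear Approximation of Modular Circulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the modular circulation problem of Dasler and Mount, one seeks a cheapest flow in a directed network with nonnegative edge weights that meets every vertex demand modulo an integer $\lambda\ge2$. They gave a $4(\lambda-1)$-approximation. We present a deterministic polynomial time algorithm with approximation factor $O(\lambda^{2/3}\log^{1/3}\lambda)$, independent of the size of the network. We also give a randomized algorithm with factor $O(\sqrt\lambda\,\log^{5/2}(n\lambda))$ on networks with $n$ vertices. Some power of $\lambda$ is unavoidable: there is a constant $c>0$ such that, for every sufficiently large fixed $\lambda$, approximation within $\lambda^c$ is NP-hard.

**Keywords:** Network flows and circulations, Modular demands, Approximation algorithms, Hardness of approximation

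## 1 Introduction

A minimum-cost flow can be computed in polynomial time, but the problem becomes NP-hard when demands need only be met modulo an integer. Dasler and Mount [5] introduced this variant to model periodic traffic-light schedules. In this paper we study how its approximability depends on the modulus.

An instance consists of an integer $\lambda\ge2$ and a directed graph $G=(V,E)$ on $n$ vertices, with nonnegative integer weights $w_e$ and demands $d(v)\in\mathbb Z_\lambda$. For $x\in\mathbb R^E$, the *boundary* $\partial x(v)$ is the flow into $v$ minus the flow out of $v$. A *circulation with $\lambda$-modular demands* ($\lambda$-CMD) is a vector $f\in\{0,\dots,\lambda-1\}^E$ with
$$\partial f\equiv d\pmod\lambda.$$
The goal is to minimize its cost $\sum_e w_ef_e$. We write $f^*$ for an optimal solution and $\mathrm{OPT}$ for its cost.

Dasler and Mount solved the case $\lambda=2$, proved NP-hardness for $\lambda\ge3$, and gave a $4(\lambda-1)$-approximation. The forest algorithm of Goemans and Williamson [12] immediately improves this to $2(\lambda-1)$ (see Lemma 2). Both bounds come from finding a light support and charging $\lambda-1$ units to each of its edges, so a better forest algorithm changes only the constant. We know of no earlier guarantee that is sublinear in $\lambda$. Our main results are:

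- A deterministic polynomial time $O(\lambda^{2/3}\log^{1/3}\lambda)$-approximation (see Section 6).
- A randomized polynomial time $O(\sqrt\lambda\,\log^{5/2}(n\lambda))$-approximation (see Section 7).
- NP-hardness of approximation within $\lambda^c$, for an absolute constant $c>0$ and every sufficiently large fixed $\lambda$ (see Section 5).

The running times are polynomial even when $\lambda$ is written in binary. The hidden constants are large, so for small $\lambda$ the bound $2(\lambda-1)$ remains better. We do not determine the optimal exponent.

Section 2 records the consequence for traffic management, and Section 3 collects our tools. Section 4 constructs the flow from which the main algorithm starts. Sections 5–7 prove the three results.

## 2 Application to Traffic Management

Dasler and Mount [5, Lemma 1] associate a $\lambda$-CMD instance with a grid of roads, using one vertex for each city block. A $\lambda$-periodic traffic-light schedule yields a $\lambda$-CMD whose cost is the total delay. The converse holds if every road segment has travel time at least $\lambda$. Under that assumption, both of our approximation factors carry over to the total delay. Our hard instances are not grids, so the lower bound concerns only general networks.

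## 3 Preliminaries

We may assume that $G$ is weakly connected and loopless, and that its demands sum to zero modulo $\lambda$. Forests, components and the shortest-path distance $\rho$ ignore edge directions. Logarithms are binary.

A *flow* is any $x\in\mathbb R^E$, with negative values running against their edges. It is *valid* if it is integral and $\partial x\equiv d\pmod\lambda$. For $\mu\ge1$, define its *length* and *$\mu$-cost* by
$$\|x\|=\sum_e w_e|x_e|,\qquad \mathrm{cost}_\mu(x)=\sum_e w_e\,(x_e^++\mu x_e^-).$$
Minimizing either one for a prescribed integral boundary is an ordinary minimum-cost flow problem, and it has an integral optimum supported on a forest.

To *buy* an edge is to reset its weight to zero. We continue to define $\mathrm{OPT}$ by the original weights, so $\|f^*\|\le\mathrm{OPT}$ at all times.

**Lemma 1.** *Let $1\le\mu\le\lambda$. Suppose that, after buying edges of total weight $H$, a valid flow $g$ has $\mu$-cost $C$. Then $g\bmod\lambda$ is a $\lambda$-CMD of original cost at most $\lambda H+(\lambda/\mu)C$.*

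*Proof.* Every residue is less than $\lambda$, and reduction does not increase a nonnegative value. An unbought edge with a negative value contributes at least $\mu w_e$ to $C$. ∎

We use two known results on forests.

**Lemma 2 (Goemans and Williamson [12]).**

(i) *A $\lambda$-CMD whose support has weight at most $2\,\mathrm{OPT}$ can be found in polynomial time.*

(ii) *In an undirected graph with lengths $\ell_e$ and capacities $u_e$, all pairs of vertices whose minimum cut is at least $K>0$ can be connected by a forest of length at most $(2/K)\sum_e u_e\ell_e$.*

Both parts follow from their algorithm for proper cut requirements, which loses a factor of two against the cut relaxation. For (i), require an edge across every set of nonzero total demand. The support of $f^*$ meets this requirement, and every forest that meets it supports a $\lambda$-CMD. For (ii), the vector $u/K$ is a fractional Steiner forest.

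**Lemma 3 (Bateni, Hajiaghayi and Marx [3]; see [10, Section 7] for this form).** *Given $\phi:V\to\mathbb Q_{\ge0}$, one can find in polynomial time an edge set $Z$ with $w(Z)\le2\phi(V)$ and the following property. For every edge set $Z^*$ there is a set of exceptional vertices, of total $\phi$-value at most $w(Z^*)$, such that any two nonexceptional vertices connected by $Z^*$ are connected by $Z$.*

Our last tool selects sources and sinks. Consider an ordinary flow network with capacities, arc costs and vertex demands, and let $V$ be a subset of its vertices. For $X,Y\subseteq V$, let $B(X,Y)$ be the maximum *profit* (negated cost) of a flow when vertices of $X$ may inject, and vertices of $Y$ may absorb, arbitrary additional amounts. The next lemma rests on the classical fact that sources substitute for one another and complement sinks [11, 14].

**Lemma 4.** *Suppose that $B(\emptyset,\emptyset)$ and $B(V,V)$ are finite. Given positive vertex prices $\theta$, one can find in polynomial time sets $X,Y$, each of price at most $B(V,V)-B(\emptyset,\emptyset)$, such that*
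$$B(X,Y)\ge B(A,A)-2\theta(A)\quad\text{for every }A\subseteq V.$$

*Proof.* Let $b$ denote the demands. By linear programming duality, $B(X,Y)$ is the minimum of
$$\Psi(\pi)=\sum_v b(v)\pi(v)+\sum_{a=(u,v)}\mathrm{cap}(a)\,\bigl(\pi(u)-\pi(v)-\mathrm{cost}(a)\bigr)^+$$
over all $\pi$ that are nonnegative on $X$ and nonpositive on $Y$. Convexity of each term gives $\Psi(\max(\pi,\pi'))+\Psi(\min(\pi,\pi'))\le\Psi(\pi)+\Psi(\pi')$.

Let $X\subseteq X'$ and $Y'\subseteq Y$. Take $\pi$ optimal for $(X+v,Y)$ and $\pi'$ optimal for $(X',Y')$. Their maximum is feasible for $(X'+v,Y')$, and their minimum is feasible for $(X,Y)$. Hence
$$B(X'+v,Y')-B(X',Y')\le B(X+v,Y)-B(X,Y).\tag{1}$$
The same holds with the two arguments exchanged.

Starting from $X=\emptyset$, add a vertex $v$ as long as one satisfies $B(X+v,V)-B(X,V)>\theta(v)$. Construct $Y$ symmetrically. The price bounds follow by telescoping. By (1), adding the vertices of $A$ one at a time to each argument of $B(X,Y)$ increases it by at most $2\theta(A)$. The resulting value is at least $B(A,A)$. ∎

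## 4 Polynomial Time Construction of a Short Flow

In this section we find a valid flow of small length, disregarding directions. The idea is to double the modulus repeatedly, repairing parities at each step. For real $m>0$, an *$m$-solution* is a flow $x\in[0,m)^E$ with $\partial x-d\in m\mathbb Z^V$, where we fix integer representatives of the demands. Its potential is
$$\Phi_m(x)=\sum_e w_e\,\frac{x_e(m-x_e)}m.$$

**Lemma 5.** *If $\lambda/m$ is an even integer, an $m$-solution $x$ can be converted in polynomial time into a $2m$-solution $x'$ with $\Phi_{2m}(x')\le\frac32\Phi_m(x)+\frac12\mathrm{OPT}$.*

*Proof.* Let $T$ be the set of vertices at which $(\partial x-d)/m$ is odd. If $J$ is a $T$-join, that is, an edge set whose odd-degree vertices are exactly $T$, then $x+m\mathbf 1_J$ is a $2m$-solution. Placing $e$ in $J$ changes its potential by $w_e(m-2x_e)/2$. A minimum $T$-join can be computed for weights of arbitrary sign [6], so we can find the best $J$.

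To bound its potential, let $z=(f^*-x)/m$. The boundary of $z$ is integral, and it is odd exactly on $T$. By flow integrality, $z$ is the expectation of a random integral flow with the same boundary in which each $z_e$ is rounded up or down. The edges with odd values form a $T$-join. The probability that it contains $e$ is the distance from $z_e$ to $2\mathbb Z$, which is within $f_e^*/m$ of $x_e/m$.

If this probability were exactly $x_e/m$, the expected potential of $e$ per unit weight would be
$$\Bigl(1-\frac{x_e}m\Bigr)\frac{x_e(2m-x_e)}{2m}+\frac{x_e}m\cdot\frac{m^2-x_e^2}{2m}=\frac32\cdot\frac{x_e(m-x_e)}m.$$
The difference in probability adds at most $(f_e^*/m)(m/2)$. Summing over the edges completes the proof. ∎

Let $k=\lceil\log\lambda\rceil$ and $m=\lambda/2^k\le1$. Reducing the flow of Lemma 2(i) modulo $m$ gives an $m$-solution of potential at most $\mathrm{OPT}/2$. Each doubling multiplies $\Phi+\mathrm{OPT}$ by at most $3/2$, so we reach a $\lambda$-solution of potential at most $(3/2)^{k+1}\mathrm{OPT}$.

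Now subtract $\lambda$ from all values exceeding $\lambda/2$. The resulting flow has length at most twice that potential. Its boundary is integral, so an integral flow with the same boundary is no longer. Since $\log(3/2)<0.585$, we have the following.

**Theorem 1.** *A valid flow of length at most $5\lambda^{0.585}\,\mathrm{OPT}$ can be computed in polynomial time.*

## 5 Hardness of Approximating $\lambda$-CMD

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large fixed $\lambda$, approximating $\lambda$-CMD within $\lambda^c$ is NP-hard.*

We adapt the label-cover reductions for fixed-cost flow of Even, Kortsarz and Slany [7] and Chakrabarty et al. [4], using the modulus to simulate their fixed charges and capacities.

A label-cover instance is a bipartite graph with $m$ edges, called *constraints*. Each constraint maps labels of its left end to labels of its right end. There is a constant $\gamma\in(0,1]$ such that, for each fixed $k$, it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than $2^{-\gamma k}m$ constraints [9, 17]. This holds with at most $q=7^k$ labels per vertex and degrees at most $\Delta=5^k$.

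Choose the largest $k$ with $32\cdot490^k\le\lambda$. Set $t=2^{\gamma k/2}/12$ and $\beta=\lfloor\lambda/q\rfloor$. Then $\beta\ge16tq\Delta$ and $q\Delta\le\lambda/2$.

### 5.1 Label Edges and Constraint Gadgets

A left vertex $u$ receives demand $-\deg(u)$. For each label $a$, add a vertex $u_a$ and a *label edge* $(u_a,u)$ of weight $\deg(u)$. A right vertex $v$ receives demand $\deg(v)$. For each label $b$, add a vertex $v_b$ and a label edge $(v,v_b)$ of weight $\deg(v)$.

For each constraint $uv$ and each pair $(a,b)$ satisfying it, add a *gadget*: a vertex of demand $1$, entered by edges of weight $\beta$ from $u_a$ and from $v_b$. The demand of $u_a$ is zero, and that of $v_b$ is minus its number of gadgets.

A gadget is *on* if these two edges carry $(1,0)$ and *off* if they carry $(0,1)$. Otherwise it is *broken*, and its edges carry $\lambda+1$ units in total.

Consider a label-cover vertex $z$ with no broken gadget, and let $x_a$ count the gadgets at $z_a$ that are on. Conservation at $z_a$ says that its label edge carries $-x_a\bmod\lambda$. Conservation at $z$ then says that $\sum_ax_a\equiv\deg(z)$. Since $z$ has at most $q\Delta\le\lambda/2$ gadgets, exactly $\deg(z)$ of them are on, and each label edge with $x_a>0$ carries at least $\lambda/2$.

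### 5.2 Completeness and Soundness

**Lemma 6.** *A satisfiable instance yields a $\lambda$-CMD of cost at most $3\lambda m$. A $\lambda$-CMD of cost at most $t\lambda m$ yields a labeling satisfying more than $2^{-\gamma k}m$ constraints.*

*Proof.* Given a satisfying labeling, turn on the gadgets it selects and turn off the others. The label edges cost at most $2\lambda m$, and the gadgets cost at most $q\beta m\le\lambda m$.

Conversely, a solution of cost at most $t\lambda m$ has at most $tm/\beta$ broken gadgets. Discard the label-cover vertices at their ends. These vertices have at most $2tmq\Delta/\beta\le m/8$ gadgets in total, and thus total degree at most $m/8$. At least $3m/4$ gadgets between surviving vertices are therefore on.

Give each surviving vertex the list of its labels with $x_a>0$. By the cost bound, the vertices with more than $8t$ listed labels have total degree at most $m/4$. After discarding them too, at least $m/2$ gadgets remain on. Choose a label uniformly from each nonempty list. Each of these gadgets is selected with probability at least $(8t)^{-2}$, and at most one gadget per constraint is selected. The expected number of satisfied constraints is at least $m/(128t^2)>2^{-\gamma k}m$. ∎

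The gap is $t/3=\lambda^{\Omega(1)}$, which proves Theorem 2.

## 6 Approximation Algorithm

We begin with the flow of Theorem 1 and gradually raise the price $\mu$ of moving against an edge. Whenever the flow becomes expensive, we buy a few edges to make it cheaper. Throughout this section, $\varepsilon=10^{-3}$ and $L=\lceil\log(\mu/\varepsilon)\rceil$.

**Lemma 7.** *Let $g$ be a valid flow of minimum $\mu$-cost for its boundary, and suppose that $C=\mathrm{cost}_\mu(g)>\mathrm{OPT}/\varepsilon$. In polynomial time one can buy edges of total weight at most $4\mu^2C/(\varepsilon^4\lambda)$ so that the minimum $\mu$-cost for this boundary falls by at least $C/(30(L+1))$.*

Sections 6.1 and 6.2 describe the purchases, and Section 6.3 proves the decrease. In these sections, $w$ and $\rho$ refer to the weights just before the purchases. Set
$$P=\frac{\varepsilon^4\lambda}{\mu^2},\qquad K=\frac P\varepsilon,\qquad D=\frac{\mu K}\varepsilon.$$
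Let $c_e=w_e$ if $g_e\ge0$, and $c_e=\mu w_e$ otherwise. The *mass* of $e$ is $c_e|g_e|$, so the total mass is $C$. An edge *lies in* $\mathrm{ball}(v,s)$ if both of its ends are within distance $s$ of $v$.

### 6.1 Centers and Districts

As is common in rent-or-buy network design [16], we gather mass until it can pay for a connection. Let $R$ be the least power of two that is at least $\max(1,w(E),C/D)$. Process the radii $r=1,2,4,\dots,R$ in order. While the unassigned edges in some $\mathrm{ball}(v,r)$ have mass at least $Dr$, create a *center* of radius $r$ at $v$ and assign these edges to it. Assign all remaining edges to a *last center* of radius $2R$ at an arbitrary vertex. Let $r_e$ be the radius of the center of $e$.

Let $\phi(v)$ be the mass assigned to centers at $v$, divided by $P$. Buy the set $Z$ given by Lemma 3, which has weight at most $2C/P$. A *district* is a component of $(V,Z)$ that contains a center. It *owns* the edges assigned to its centers. For a district $N$, define
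$$\sigma_N(v)=\min\{\rho(v,u)+r:\ N\text{ has a center of radius }r\text{ at }u\}.$$
This function is positive and 1-Lipschitz.

**Lemma 8.** *For any vertex $v$ and $s\ge0$, each of the following sets of edges in $\mathrm{ball}(v,s)$ has mass at most $2Ds$:*

(i) *those with $r_e\ge2s$;*

(ii) *those owned by $N$, provided that $\sigma_N(v)\ge5s$.*

*Proof.* If $s<1$, all distances within the ball are zero, and optimality of $g$ implies that the ball has no mass. Otherwise let $r$ be the power of two in $[s,2s)$. If $r\le R$, the edges in (i) were still unassigned after radius $r$ was processed, so their mass is less than $Dr$. If $r>R$, then $C\le Dr$. This proves (i). An edge in (ii) satisfies $5s\le\sigma_N(v)\le s+2r_e$, so it belongs to (i). ∎

### 6.2 Hubs

We process the districts one at a time. District $N$ uses a network on $V$ with zero demands and three kinds of arcs.

- Each edge has two *ordinary arcs* of infinite capacity, with cost $w_e$ forward and $\mu w_e$ backward.
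- Each edge owned by $N$ has a *refund arc*, directed against its flow in $g$, with capacity $|g_e|$ and cost $-c_e$.
- Each edge has $L$ *toll arcs*, directed against its flow in $g$. The $j$th has cost $\varepsilon2^jc_e$ and capacity $|g_e|$, less the amount that earlier districts sent on it.

The exponential tolls, an idea from online routing [2], limit the competition among districts for the same edges.

Let $B_N$ be the profit function of this network. Apply Lemma 4 with prices $\theta_N=P\sigma_N$ to obtain $X_N$ and $Y_N$, and compute a flow $x_N$ attaining $B_N(X_N,Y_N)$. The vertices of $X_N\cup Y_N$ are the *hubs* of $N$. For each hub $v$, buy a path of length at most $\sigma_N(v)$ to a center of $N$.

Let $W$ be the total profit of the flows $x_N$ when tolls are ignored.

**Lemma 9.** *The edges bought in Sections 6.1 and 6.2 have weight at most $4C/P$. After the purchases, some flow with boundary $\partial g$ has $\mu$-cost at most $C-W/(L+1)$.*

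*Proof.* Every value of $B_N$ lies between zero and the mass owned by $N$. By Lemma 4, the paths from the hubs have total weight at most $2C/P$, and the same bound holds for $Z$.

Add $\frac1{L+1}\sum_Nx_N$ to $g$. After this scaling, the refund and toll arcs of $e$ together carry at most $|g_e|$, so they only cancel existing flow. The $\mu$-cost therefore falls by at least $W/(L+1)$. Each $x_N$ changes the boundary only at the hubs of $N$, by amounts that sum to zero. These hubs are connected by bought edges, so the boundary can be restored at no cost. ∎

### 6.3 Comparison with an Optimal Circulation

The objects in this section are used only in the analysis.

Since $\partial(g-f^*)/\lambda$ is integral, there is an integral flow $h$ with this boundary and $\|h\|\le(C+\mathrm{OPT})/\lambda$. Call its support edges *wrap edges*. Their total weight $F$ is at most $2C/\lambda$, so
$$\mu KF\le\varepsilon C\qquad\text{and}\qquad D\mu F/\varepsilon\le2\varepsilon C.\tag{2}$$

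Represent $f^*$, $-g$ and $\lambda h$ by directed unit arcs, called *new*, *old* and *wrap arcs*, respectively. Because $\partial(f^*-g+\lambda h)=0$, these arcs can be partitioned into simple directed cycles. Write $\ell(Q)$ for the total weight of a cycle or path $Q$. The cycles have total length at most $4C$.

Adding an old arc on $e$ to $g$ saves $c_e$, which we call the mass of the arc. Adding a new arc costs at most $w_e$, and adding a wrap arc costs at most $\mu w_e$. Adding all the cycles would save the entire mass $C$. The difficulty is the cost of the wrap arcs.

**Classes and homes.** Form an undirected capacitated graph on $V$ as follows. Every unit arc contributes an edge of capacity $1$. Every old arc on $e$ also contributes a *link* of capacity $c_e/r_e$ from its tail to the center of $e$. With lengths given by $\rho$, the sum of capacity times length is at most $5C$.

Two vertices are in the same *class* if their minimum cut in this graph is at least $K$. Take a Gomory–Hu tree [13] and contract its edges of value at least $K$. This gives a tree on the classes, which we root at the class of the last center. Let $S_\kappa$ be the union of the classes in the subtree of $\kappa$. Then
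$$\text{the cut around }S_\kappa\text{ has capacity less than }K.\tag{3}$$

By Lemma 2(ii), some edge set of weight at most $10C/K$ connects each class. Take it as $Z^*$ in Lemma 3. The mass assigned to exceptional centers is at most $10PC/K=10\varepsilon C$. If a class $\kappa$ has nonexceptional centers, they all belong to one district $N(\kappa)$, and we write $\sigma_\kappa=\sigma_{N(\kappa)}$.

The *home* of a cycle $Q$ is the lowest class $\kappa$ such that $Q$ is contained in $S_\kappa$. A wrap edge carries at least $\lambda\ge K$ unit arcs, so its ends are in one class. A wrap arc of $Q$ is a *home arc* if this class is the home of $Q$, and a *guest arc* otherwise.

A cycle with a guest arc in $\kappa$ crosses the cut around $S_\kappa$. It contains at most one wrap arc on any given edge, so by (3) each edge has fewer than $K$ guest arcs. By (2),
$$\text{all new arcs and guest arcs together cost at most }2\varepsilon C.\tag{4}$$

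**Four types of mass.** Suppose that $Q$ has home $\kappa$ and that $N(\kappa)$ is defined. We call $Q$ *small* if $5\ell(Q)\le\sigma_\kappa(v)$ for some $v$ on $Q$, and *large* otherwise. An old arc on a cycle $Q$ whose center is nonexceptional has one of four types:

1. Its center is in a proper descendant of the home of $Q$.
2. Its center is outside the subtree of the home of $Q$.
3. Its center is in the home of $Q$, and $Q$ is small.
4. Its center is in the home of $Q$, and $Q$ is large.

Some type has mass at least $C/5$. The next three lemmas cover the possibilities.

**Lemma 10.** *If type 1 has mass at least $C/5$, the purchases reduce the minimum $\mu$-cost by at least $C/30$.*

*Proof.* For a nonroot class $\kappa$ containing centers, let $r(\kappa)$ be their largest radius. Every center except the last has mass at least $D$ times its radius, so $\sum_\kappa r(\kappa)\le C/D$.

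Consider the type 1 arcs with centers in $\kappa$. Those with tails outside $S_\kappa$ have links crossing its cut, so by (3) their mass is at most $Kr(\kappa)$. Ignore them. Over all classes this loses at most $KC/D\le\varepsilon C$.

The others lie on cycles that are not contained in $S_\kappa$. On these cycles, take the maximal runs of consecutive arcs with tails in $S_\kappa$. Each run ends by leaving $S_\kappa$, so there are fewer than $K$ runs. In each run, take the subpath from the first to the last of the arcs under consideration, if there are any. Both ends of this subpath are within $r(\kappa)$ of centers of $N(\kappa)$. It can therefore be closed into a walk through $Z$ at $\mu$-cost at most $2\mu r(\kappa)$. Over all classes, the closing costs total at most $2\mu KC/D=2\varepsilon C$.

From all these subpaths, choose a minimal subfamily covering the same arcs. No arc lies in three of its members, because the member reaching farthest backward and the member reaching farthest forward would cover the third. Add each chosen closed walk to $g$ with coefficient $1/2$. No unit arc is used more than once in total. A wrap arc on a subpath for $\kappa$ lies inside $S_\kappa$, so it is a guest arc. By (4), the saving is at least
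$$\tfrac12(C/5-\varepsilon C)-\varepsilon C-2\varepsilon C\ge C/30.\qquad∎$$

**Lemma 11.** *Types 2 and 3 each have mass less than $C/5$.*

*Proof.* Fix one of the two types, and let $\mathcal Q_\kappa$ consist of the cycles with home $\kappa$ that contain an arc of this type. We claim that each $Q\in\mathcal Q_\kappa$ has a vertex $v$ with the following property: over all cycles of $\mathcal Q_\kappa$, the arcs of this type in $\mathrm{ball}(v,\ell(Q))$ have mass at most $4D\ell(Q)$.

For type 3, this follows from Lemma 8(ii) and the definition of a small cycle. For type 2, take any $v$ on $Q$ and let $s=\ell(Q)$. The arcs with $r_e\ge2s$ contribute at most $2Ds$ by Lemma 8(i). The others have links crossing the cut around $S_\kappa$, so they contribute at most $2sK\le2Ds$. This proves the claim.

Call a cycle $Q$ *costly* if its home arcs have total weight greater than $\varepsilon\ell(Q)/\mu$. Scan the costly cycles of $\mathcal Q_\kappa$ from longest to shortest. Select a cycle if its home arcs share no edge with those of a previously selected cycle. Over all classes, the selected cycles have total length at most $\mu F/\varepsilon$.

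Every costly cycle meets a selected cycle $Q$ with the same home that is at least as long. Each has diameter at most $\ell(Q)/2$, so both lie in the ball chosen for $Q$. Thus the mass of the given type on costly cycles is at most $4D\mu F/\varepsilon\le8\varepsilon C$.

Add to $g$ all cycles of the families $\mathcal Q_\kappa$ that are not costly. Their home arcs cost at most $4\varepsilon C$. If the type had mass at least $C/5$, then by (4) we would save at least $C/5-14\varepsilon C>0$ without buying anything. This contradicts the optimality of $g$. ∎

**Lemma 12.** *If type 4 has mass at least $C/5$, then $W\ge C/30$.*

*Proof.* We cut the large cycles into pieces that are feasible for the district networks.

For a wrap edge $e$ in a class $\kappa$ with $N(\kappa)$ defined, let $\sigma_e$ be the larger value of $\sigma_\kappa$ at its ends. Mark these edges independently with probabilities
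$$p_e=\min\{1,\ \mu w_e/(\varepsilon\sigma_e)\}.$$
Let $A_N$ consist of the ends of the marked edges in all classes with $N(\kappa)=N$.

From each large cycle, delete the home arcs on marked edges. If its home is $\kappa$, the resulting *pieces* are paths with both ends in $A_{N(\kappa)}$, or the intact cycle. Discard a path if its length is at most $\sigma_\kappa(v)/5$, where $v$ is its first vertex. Keep all other pieces.

*Discarded mass and prices.* All wrap arcs on a marked edge $e$ have the same head. By Lemma 8(ii), the discarded paths starting there have type 4 mass at most $2D\sigma_e/5$. The edge also contributes at most $4P\sigma_e$ to $2\sum_N\theta_N(A_N)$. These two amounts sum to at most $D\sigma_e$. Their expected total is therefore at most $D\mu F/\varepsilon\le2\varepsilon C$.

*Home arcs that are kept.* Fix a home arc $a$ on edge $e$ in a large cycle $Q$. Let $\Pi_a$ be the piece that would contain $a$ if $e$ were unmarked. This piece is independent of the mark of $e$.

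If $\Pi_a$ would be kept, it has a vertex $v$ with $\sigma_\kappa(v)<5\ell(\Pi_a)$. For a path this is the rule for keeping it, and for an intact cycle it holds because $Q$ is large. The Lipschitz property then gives $\sigma_e\le6\ell(\Pi_a)$. The arc can survive only if $p_e<1$, in which case $\mu w_e=\varepsilon\sigma_ep_e$. Its expected cost is thus at most
$$6\varepsilon p_e\,\mathbb E[\ell(\Pi_a)]=6\varepsilon\,\mathbb E\bigl[\mathbf 1_{\{e\text{ marked}\}}\,\ell(\Pi_a)\bigr].$$
For a deleted arc $a$, the piece $\Pi_a$ consists of $a$ and the pieces next to it. Hence the lengths $\ell(\Pi_a)$ of the deleted arcs of $Q$ sum to at most $2\ell(Q)$. The expected cost of all kept home arcs is at most $48\varepsilon C$.

Let $\Gamma$ be the type 4 mass of the kept pieces minus the cost of their new and wrap arcs. By these estimates and (4), we may fix a marking with
$$\Gamma-2\sum_N\theta_N(A_N)\ge C/5-52\varepsilon C.\tag{5}$$

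*Tolls.* Route each kept piece with home $\kappa$ in the network of $N(\kappa)$. Type 4 arcs use refund arcs, and new and wrap arcs use ordinary arcs. It remains to route the other old arcs.

Let $j_e$ be the largest index of a toll arc of $e$ that the algorithm ever uses, or zero if there is none. If $j_e<L$, use toll arc $j_e+1$, which is fully available to every district. If $j_e=L$, use an ordinary arc, which costs at most $\mu c_e\le\varepsilon2^Lc_e$. Summed over all districts, these routes cost at most $\varepsilon2^{j_e+1}c_e|g_e|$ on $e$.

If $j_e\le1$, this is at most $4\varepsilon c_e|g_e|$. If $j_e\ge2$ and $c_e>0$, then optimality of the flow that used toll arc $j_e$ implies that toll arc $j_e-1$ is saturated. The cost is then at most four times the toll that the algorithm paid on $e$. So if the algorithm paid $\tau$ in tolls altogether, these routes cost at most $4\tau+4\varepsilon C$.

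We have exhibited a feasible flow for each $B_N(A_N,A_N)$. Lemma 4 and (5) give
$$W-\tau=\sum_NB_N(X_N,Y_N)\ge C/5-56\varepsilon C-4\tau.$$
Every $B_N$ is nonnegative, so $\tau\le W$. Therefore $4W\ge C/5-56\varepsilon C$, and $W\ge C/30$. ∎

Since $4C/P=4\mu^2C/(\varepsilon^4\lambda)$, Lemmas 9–12 establish the bounds of Lemma 7. There are at most $|E|+1$ centers, and each district requires polynomially many minimum-cost flow computations. This completes the proof of Lemma 7.

### 6.4 Final Construction

If $\mathrm{OPT}=0$, Lemma 2(i) solves the problem. Otherwise, suppose for now that we know a power of two $T$ with $\mathrm{OPT}\le T<2\,\mathrm{OPT}$. Let $M$ be the largest power of two not exceeding $(\lambda/\log\lambda)^{1/3}$.

Fix the boundary of the flow from Theorem 1, and run one phase for each $\mu=1,2,4,\dots,M$. During a phase, maintain an integral flow of minimum $\mu$-cost with this boundary, and apply Lemma 7 while its cost exceeds $T/\varepsilon$.

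The costs within a phase decrease geometrically. Their sum is at most $30(L+1)$ times the initial cost. The first phase begins at cost $O(\lambda^{0.585}T)$, and every later phase begins at cost at most $2T/\varepsilon$. The total weight $H$ of the bought edges therefore satisfies
$$\lambda H=O\Bigl(\lambda^{0.585}+\sum_{\mu}\mu^2\log(2\mu)\Bigr)T=O\bigl(\lambda^{0.585}+M^2\log\lambda\bigr)T.$$
By Lemma 1, the final flow gives a $\lambda$-CMD of cost
$$O\bigl(\lambda^{0.585}+M^2\log\lambda+\lambda/M\bigr)T=O\bigl(\lambda^{2/3}\log^{1/3}\lambda\bigr)\,\mathrm{OPT}.$$

To remove the assumption on $T$, try every power of two up to $2\lambda w(E)$. Abandon a run if some step fails to give the decrease promised by Lemma 7, and return the best solution found.

**Theorem 3.** *For every $\lambda\ge2$ and every feasible instance of $\lambda$-CMD, an $O(\lambda^{2/3}\log^{1/3}\lambda)$-approximation can be computed deterministically in time polynomial in the input size.*

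## 7 Approximation for Large Moduli

In this section we lower the exponent to $1/2$, at the expense of a power of $\Lambda=\log(n\lambda)$. If $\lambda<\Lambda^3$, Lemma 2(i) already gives the factor $2\sqrt\lambda\,\Lambda^{3/2}$. Otherwise, set $\mu=\lfloor\sqrt{\lambda/\Lambda^3}\rfloor$ and guess $T$ as before.

We obtain a starting flow by the tree-embedding method of Awerbuch and Azar [1]. After identifying vertices at distance zero, one can sample in polynomial time a tree on the vertices whose distances dominate $\rho$ and have expected stretch $O(\log n)$ [8, 15]. Solve the modular demands on this tree, using values in $(-\lambda/2,\lambda/2]$. The absolute value on a tree edge is at most the total flow of $f^*$ across the corresponding cut. Replacing tree edges by shortest paths therefore gives a valid flow $g_0$ of expected length $O(\log n)\,\mathrm{OPT}$.

With probability at least $1/2$ we have $\|g_0\|=O(\Lambda T)$, and we assume this below. Let $b=\partial g_0$. As in Section 6.3, there is an integral flow $h$ with $\partial(f^*+\lambda h)=b$ whose support has weight at most
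$$F=(\|g_0\|+T)/\lambda=O(\Lambda T/\lambda).$$
The *deficit* of an integral flow $g$ is $\frac12\sum_v|b(v)-\partial g(v)|$. The zero flow has deficit $O(n\lambda)$.

**Lemma 13.** *Let $g$ be an integral flow with $\mu$-cost $C=O(\Lambda T)$ and deficit $\nu>0$. In polynomial time one can buy edges of weight $O(\Lambda^3\mu T/\lambda)$ and obtain an integral flow with $\mu$-cost at most $C'=C+9T$ and deficit at most $\nu/2$.*

*Proof.* We first show that the deficit can be moved to a few vertices. Partition the unit arcs of $f^*$, $-g$ and $\lambda h$ into $\nu$ simple paths and some cycles. Mark each wrap edge independently with probability $\min(1,\mu w_e\nu/T)$. Keep the part of each path before its first marked wrap arc and the part after its last, or the whole path if it has none.

An arc that can survive costs at most $T/\nu$ times its marking probability. The wrap arcs preceding the first mark thus have expected cost at most $T/\nu$, and so do those following the last. Let $A$ be the set of ends of marked edges. By Markov's inequality, in some outcome the kept wrap arcs cost at most $6T$ and $|A|\le k:=6\mu F\nu/T$. Adding the kept parts to $g$ gives a flow of $\mu$-cost at most $C+7T$ whose boundary equals $b$ outside $A$.

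Now take the network of ordinary arcs with demands $b$. Add one vertex, joined in both directions to every vertex of $V$ by uncapacitated arcs of cost $8C'/\nu$. In this network,
$$B(A,A)\ge-(C+7T),\qquad B(\emptyset,\emptyset)\ge-17C',\qquad B(V,V)\le0.$$
Apply Lemma 4 with uniform price $T/k$. It returns $X,Y$ with $B(X,Y)\ge-C'$, and the number of hubs is
$$k'=|X\cup Y|\le34C'k/T=O(\Lambda^2\mu\nu/\lambda).$$
Let $g'$ be the ordinary part of an integral flow attaining $B(X,Y)$. Its $\mu$-cost is at most $C'$, and $|b-\partial g'|$ sums to at most $\nu/8$ outside the hubs. If $k'=0$, we are done.

Otherwise, compute a minimum-length integral flow $y$ with boundary $b-\partial g'$ that is supported on a forest. Then $\|y\|\le\|g_0\|+C'=O(\Lambda T)$. Buy the edges with $|y_e|\ge\nu/(8k')$. Their weight is $O(\Lambda^3\mu T/\lambda)$.

Decompose $y$ into unit paths from its sources to its sinks. At most $\nu/8$ paths have an end that is not a hub. The minimal subforest joining the hubs within each component splits, at hubs and branch vertices, into at most $2k'$ segments. Each remaining path is a union of whole segments. A segment with an unbought edge carries fewer than $\nu/(8k')$ paths, so at most $\nu/4$ of these paths use an unbought edge. Add to $g'$ all paths that use only bought edges. This costs nothing and leaves deficit at most $3\nu/8$. ∎

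Starting from the zero flow, $O(\Lambda)$ applications produce a valid flow of $\mu$-cost $O(\Lambda T)$. By Lemma 1, it yields a $\lambda$-CMD of cost $O(\Lambda^4\mu+\Lambda\lambda/\mu)\,T$. Substituting the value of $\mu$ gives our last result.

**Theorem 4.** *For every feasible instance of $\lambda$-CMD on $n$ vertices, a randomized polynomial time algorithm computes an $O(\sqrt\lambda\,\log^{5/2}(n\lambda))$-approximation with probability at least $1/2$.*
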